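# A Sharp Curvature Condition for Equilibrium in the Stochastic Multiple-Leader Stackelberg Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several leaders commit to quantities under uncertain demand, and several followers then compete in quantities once demand is known. Suppose that costs are convex, market revenue is strictly concave, and the followers have concave marginal costs. We give an explicit bound on the third derivative of inverse demand under which an equilibrium exists and all equilibria have the same prices and total supplies. The equilibrium is unique if, in addition, the demand shock has no atoms and satisfies a monotonicity condition. The result needs neither a convex follower reaction nor the Jacobian inequalities of DeMiguel and Xu (2009). It covers power, logarithmic and elastic isoelastic demand with any number of heterogeneous firms. The bound is sharp: for additive atomless shocks, its nonstrict form is necessary and sufficient for all such markets to have an equilibrium. For bounded demand and positive leader supply, we also bound the error of sample average approximation independently of the number of leaders.

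*Subject classifications:* noncooperative games: Stackelberg game; equilibrium existence and uniqueness; nonlinear demand; sample average approximation.

## 1. Introduction

A homogeneous good is sold by $M$ leaders and $N$ followers. The leaders fix their quantities simultaneously, before demand is known. The followers see the total commitment and the realized demand curve, and then play a Cournot game. DeMiguel and Xu (2009), cited below as DX, call a pure-strategy equilibrium of this game a *stochastic multiple-leader Stackelberg-Nash-Cournot* (SMS) equilibrium. We ask which demand and cost functions guarantee that there is exactly one.

The deterministic model with one leader was analyzed by Sherali et al. (1983), and Tobin (1992) extended its uniqueness conditions. Sherali (1984) introduced several leaders. Ehrenmann (2004) showed that even identical leaders may then have a continuum of equilibria. De Wolf and Smeers (1997) and Xu (2005) added uncertain demand to the single-leader model.

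The closest work to ours is DX. Their uniqueness result, Theorem 4.4, assumes that the aggregate follower reaction is convex and that the Jacobian of the leaders' marginal profits satisfies two inequalities. Both hypotheses concern the solution of the followers' game. DX verify the first only for linear demand.

Later work has taken other directions. Kulkarni and Shanbhag (2015) and Mallozzi and Messalli (2017) obtain existence results from potential and aggregative structure, respectively. Cui and Shanbhag (2022) compute SMS equilibria, using the convexity result of DX for linear demand and quadratic follower costs. Julien (2017) studies existence and uniqueness with heterogeneous firms and deterministic demand. Hinnosaar (2018) allows nonlinear payoffs and many stages, with identical players and no uncertainty. We have not compared our hypotheses case by case with the deterministic sufficient conditions of Tobin and Julien. We know of no earlier necessary and sufficient condition on demand.

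We make three contributions. First, we replace the two hypotheses of DX by conditions on the data. For an inverse demand function $p$, put
$$
\eta=\frac{q\,p''(q)}{p'(q)},\qquad \chi=q^2\frac{d^2}{dq^2}\log|p'(q)|=\frac{q^2p'''(q)}{p'(q)}-\eta^2 . \tag{1}
$$
Suppose that $\eta>-2$, that all costs are convex, and that the followers' marginal costs are concave. Our condition is $\chi<\Gamma(\eta)$, where $\Gamma$ is an explicit increasing function with
$$
\Gamma(\eta)=\Big(\sqrt{8+3\eta}+\sqrt2\,(2+\eta)\Big)^2\qquad\text{for } -2<\eta\le0 .
$$
Under this condition and standard regularity assumptions, Theorem 4.1 gives existence, and uniqueness of prices, for every $M$, $N$ and demand distribution. It gives a unique equilibrium whenever the expected price is differentiable. The same conclusions hold if the follower reaction is convex, so the Jacobian inequalities are unnecessary in that case too. The main step is to show that a single follower is the worst case (Lemma 3.3). We then apply the theory of Cournot games with concave industry revenue, due to Murphy et al. (1982).

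Second, we show that the hypotheses are sharp. With additive shocks, one point at which $\chi>\Gamma(\eta)$ suffices to construct a market without equilibrium. Under linear demand, so does one point at which a follower's cost has a positive third derivative. We also show that the assumption DX place on the shock does not make the expected price differentiable, so that their Theorem 4.4 needs a correction for nonlinear demand. We give a condition that does suffice.

Third, when demand is bounded over scenarios and the leaders' total supply is positive, we prove an exponential error bound for the sample average approximation (SAA) of the unique equilibrium. Its constants depend on the leaders only through that total.

Section 2 sets out the model, and §3 studies the leaders' expected revenue. Section 4 contains the main theorem and the counterexamples. Section 5 treats sampling, and §6 closes the paper.

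## 2. The Model and Preliminary Results

### 2.1. The Model

The shock $\xi$ takes values in a measurable space $\mathcal T$. If $\xi=t$ and total supply is $q>0$, the price is $p(q,t)$. Leader $i$ chooses $x_i\in[0,x_i^u]$ at cost $C_i(x_i)$, and $X=\sum_i x_i$. Follower $j$ observes $(X,t)$ and chooses $y_j\ge0$ to maximize
$$
y_j\,p\Big(X+\sum_l y_l,\;t\Big)-c_j(y_j).
$$
A firm that supplies nothing has zero revenue.

Under the assumptions below, the followers have a unique Nash equilibrium. We denote its total by $Y(X,t)$. For $X>0$, define
$$
Q(X,t)=X+Y(X,t),\qquad P(X,t)=p(Q(X,t),t),\qquad R(X,t)=XP(X,t),
$$
and let $\bar P(X)=\mathbb E[P(X,\xi)]$ and $\bar R(X)=X\bar P(X)$. An *SMS equilibrium* consists of the followers' response together with a pure Nash equilibrium of the game in which leader $i$ maximizes
$$
x_i\bar P(X)-C_i(x_i).
$$
Primes denote derivatives with respect to quantity, and the subscripts $\pm$ mark one-sided derivatives.

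### 2.2. Assumptions and Basic Properties

**Assumption 2.1.**

(i) Each $C_i$ is convex and continuous on $[0,x_i^u]$.

(ii) Each $c_j$ is $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $c_j'\ge0$ and $c_j''\ge0$. The limit $c_j''(0+)$ exists in $[0,\infty]$.

**Assumption 2.2.**

(i) For each $t$, the function $p(\cdot,t)$ is $C^2$ on $(0,\infty)$, with $p'<0$ and $2p'+qp''<0$. Moreover, $qp(q,t)\to0$ as $q\downarrow0$.

(ii) For each $t$ and $j$, there is $y_j^u>0$ with $p(y_j^u,t)\le c_j'(y_j^u)$. For each $q>0$, the function $p(q,\cdot)$ is measurable and $\mathbb E|p(q,\xi)|<\infty$.

The hypotheses of Theorem 4.4 of DX imply both assumptions; there, the bounds $x_i^u$ arise implicitly from the costs. DX require $\eta\ge-1$, which excludes isoelastic demand. We require only $\eta>-2$.

The next lemma will be applied at both stages. It is essentially known; see Murphy et al. (1982) and von Mouche and Quartieri (2015). We prove it because our price functions may have kinks. The use of market shares follows Cornes and Hartley (2005).

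**Lemma 2.3.** *Let $r(Z)=Zf(Z)$ be concave on $(0,\infty)$ with $r(0+)=0$, and let $K\ge0$. Finitely many firms choose $z_i\in[0,z_i^u]$ and earn $z_if(Z)-g_i(z_i)$, where $Z=K+\sum_i z_i$ and each $g_i$ is convex and continuous.*

(i) *Each profit is concave in the firm's own supply, and an equilibrium exists.*

(ii) *If $r$ is strictly concave, all equilibria have the same total $Z^*$. If also $Z^*=0$ or $f$ is differentiable at $Z^*$, the equilibrium is unique.*

*Proof.* A firm with share $\sigma=z_i/Z$ has one-sided marginal revenues
$$
m^\pm(\sigma,Z)=(1-\sigma)f(Z)+\sigma r'_\pm(Z).
$$
When $Z=0$, we set $\sigma=0$ and $m^+=f(0+)$. The assumptions on $r$ imply that $f$ is nonincreasing and $r'_+\le r'_-\le f$. Hence $m^\pm$ is nonincreasing in each argument.

Raising $z_i$ raises $Z$ and does not lower $\sigma$, so each profit is concave in $z_i$. Profits are continuous, including at $Z=0$, because $|z_if(Z)|\le|r(Z)|$. A game with compact convex strategy sets and continuous payoffs that are concave in each player's own strategy has an equilibrium (Rosen 1965, Theorem 1). This proves (i).

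If $r$ is strictly concave, then $f$ is strictly decreasing, $r'_-<f$, and
$$
m^-(\hat\sigma,\hat Z)<m^+(\sigma,Z)\qquad\text{whenever }\hat Z>Z,\ \hat\sigma\ge\sigma. \tag{2}
$$
Let $z$ and $\hat z$ be equilibria. If $\hat z_i>z_i$, optimality and convexity give
$$
m^-(\hat\sigma_i,\hat Z)\ge g'_{i,-}(\hat z_i)\ge g'_{i,+}(z_i)\ge m^+(\sigma_i,Z). \tag{3}
$$
Suppose $\hat Z>Z$. Then $\sum_i\hat\sigma_i=1-K/\hat Z$ is positive and at least $\sum_i\sigma_i$. Some firm therefore has $\hat\sigma_i>0$ and $\hat\sigma_i\ge\sigma_i$. For this firm $\hat z_i>z_i$, and (3) contradicts (2).

Thus $\hat Z=Z$. If $f$ is differentiable at $Z>0$, then $m^+=m^-$ is strictly decreasing in $\sigma$, and (3) rules out $\hat z_i>z_i$ for every $i$. □

We describe the followers through total supply, as in Szidarovszky and Yakowitz (1977) and Hinnosaar (2018). Fix $t$, omit it from the notation, and write $b=-p'>0$. Follower $j$ is *active* at $q$ if $p(q)>c_j'(0)$. In that case, let $v_j(q)$ be the positive solution $y$ of
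$$
c_j'(y)+b(q)\,y=p(q). \tag{4}
$$
Otherwise let $v_j(q)=0$. Set $H(q)=q-\sum_jv_j(q)$. For each active follower, define
$$
s_j=\frac{v_j}{q},\qquad w_j=\frac{b}{b+c_j''(v_j)}\in(0,1],\qquad a_j=w_j(1+\eta s_j).
$$
Summing over the active followers, put
$$
S=\sum s_j,\qquad \lambda=1-S,\qquad A=\sum a_j,\qquad B=\sum w_ja_j,\qquad W=\sum w_js_j .
$$
We call $X>0$ an *exit level* if $P(X,t)=c_j'(0)$ for some $j$.

**Proposition 2.4.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *The followers have a unique equilibrium for each $X\ge0$ and each $t$. For $X>0$, we have $Q(X,t)=q$ if and only if $H(q)=X$.*

(ii) *On $(0,\infty)$, the function $Q(\cdot,t)$ is continuous and strictly increasing, and there are at most $N$ exit levels. At these levels $Q'_-\le Q'_+$. Elsewhere $Q$ is $C^1$, with $Q'=1/(1+A)$ and*
$$
1+A\ge\min\{1,\;2+\eta(1-\lambda)\}>0. \tag{5}
$$

(iii) *We have $|P(X,t)|\le|p(X,t)|$. The function $\bar P$ is finite and continuous on $(0,\infty)$, and $\bar R(0+)=0$.*

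*Proof.* (i) Follower $j$ has negative marginal profit above $y_j^u$, so we may restrict its supply to $[0,y_j^u]$. Apply Lemma 2.3 with $f=p(\cdot,t)$ and $K=X$. By concavity, the first-order conditions $y_j=v_j(Q)$ characterize the equilibrium.

(ii) Each $v_j$ is continuous. Differentiating (4) gives $v_j'=-a_j$ for an active follower, so $H'=1+A$ wherever the active set is locally constant.

Suppose $H(q)>0$, that is, $S<1$. Because $\eta>-2$, a negative $a_j$ requires $\eta<0$ and $s_j>1/2$. There is at most one such term, and it is at least $1+\eta S$. This proves (5).

The active set changes at no more than $N$ values of $q$. At each of them, the departing followers remove nonnegative terms $\lim w_j$ from $A$, so $H'_-\ge H'_+$. It follows that $\{H>0\}$ is a half-line on which $H$ increases strictly, with positive one-sided derivatives. Its inverse is $Q$, and the claims follow.

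(iii) If no follower is active, then $P(X,t)=p(X,t)$. Otherwise $0\le P(X,t)\le p(X,t)$. Measurability in $t$ follows from $\{Q(X,t)\le q\}=\{H(q,t)\ge X\}$. Since $P(\cdot,t)$ is continuous and monotone, dominated convergence shows that $\bar P$ is continuous.

The concave function $r(X)=Xp(X,t)$ satisfies $|r(X)|\le2|r(1)|+|r(2)|$ on $(0,1]$. Dominated convergence then gives $\bar R(0+)=0$. □

## 3. Concavity and Differentiability of the Leaders' Expected Revenue

To apply Lemma 2.3 to the leaders, we need $\bar R$ to be strictly concave and differentiable. We begin with its curvature in a single scenario.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $p(\cdot,t)$ and the $c_j$ be $C^3$ on $(0,\infty)$. Away from the exit levels,*
$$
R''(X,t)=-\frac{b}{(1+A)^3}\big(\Phi-\lambda\chi W-\lambda V\big), \tag{6}
$$
*where all quantities are evaluated at $q=Q(X,t)$ and*
$$
\Phi=2(1+A)^2+\lambda\eta(1+2B),\qquad V=\frac qb\sum w_ja_j^2\,c_j'''(v_j).
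$$

*Proof.* Differentiating (4) twice gives
$$
(b+c_j'')v_j''=-c_j'''(v_j')^2-2b'v_j'-b'-b''v_j .
$$
Since $qb'/b=\eta$ and $q^2b''/b=\chi+\eta^2$, this is
$$
qv_j''=2\eta w_ja_j-\eta a_j-\chi w_js_j-\frac qb\,w_ja_j^2c_j'''. \tag{7}
$$
Hence $qH''=-2\eta B+\eta A+\chi W+V$. Also,
$$
P'=-\frac b{H'},\qquad P''=-\frac{b'}{(H')^2}+\frac{bH''}{(H')^3}.
$$
Substitute these into $R''=2P'+XP''$, using $X=\lambda q$ and $H'=1+A$. □

For a single active follower with parameters $(w,s)$, the ratio $\Phi/(\lambda W)$ equals
$$
G(\eta;w,s)=\frac{2+\eta(1-s)+4w(1+\eta s)+2w^2(1+\eta)(1+\eta s)}{w\,s(1-s)} .
$$
For $\eta>-2$, we define
$$
\Gamma(\eta)=\inf\{G(\eta;w,s):\ 0<w\le1,\ 0<s<1\}.
$$

**Lemma 3.2.** *The infimum is attained, and only finitely many values of $s$ occur in minimizing pairs. Moreover,*
$$
\Gamma(\eta)=\begin{cases}\big(\sqrt{8+3\eta}+\sqrt2\,(2+\eta)\big)^2,&-2<\eta\le0,\\[6pt]
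\displaystyle\min_{0<s<1}\frac{4(1+\eta s)+2\sqrt{2(1+\eta)(1+\eta s)(2+\eta-\eta s)}}{s(1-s)},&\eta\ge0.\end{cases}
$$
*In particular, $\Gamma$ is increasing, $\Gamma>2$, $\Gamma(-1)=7+2\sqrt{10}$, and $\Gamma(0)=32$.*

*Proof.* Put $u_0=2+\eta(1-s)>0$ and $u_2=2(1+\eta)(1+\eta s)$. Then
$$
s(1-s)G=\frac{u_0}{w}+4(1+\eta s)+u_2w,\qquad u_0-u_2=-\eta\,[\,1-s+2(2+\eta)s\,].
$$
If $\eta\le0$, then $u_0\ge u_2$, so the best choice is $w=1$. In this case
$$
G(\eta;1,s)=\frac{8+3\eta}{s}+\frac{2(2+\eta)^2}{1-s},
$$
which has a unique minimizer and the stated minimum.

If $\eta>0$, the best choice is $w=\sqrt{u_0/u_2}<1$, which gives the second formula. The function minimized there is real analytic on $(0,1)$ and tends to infinity at both ends. It therefore has finitely many minimizers.

Both formulas increase with $\eta$, and they agree at $\eta=0$. The first tends to $2$ as $\eta\downarrow-2$. □

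The next lemma is the main step. It shows that any group of followers can be replaced by a single follower without raising $\Phi/(\lambda W)$. This is why our bound depends neither on $N$ nor on how the followers differ.

**Lemma 3.3.** *Let $\eta>-2$ and $0<S<1$, and put $\bar w=W/S$. Then*
$$
\Phi\ \ge\ \lambda W\,G(\eta;\bar w,S)\ \ge\ \lambda W\,\Gamma(\eta).
$$

*Proof.* We have $0<\bar w\le w_{\max}:=\max_j w_j\le1$, which gives the second inequality. For the first, let
$$
\bar A=\bar w(1+\eta S),\qquad \bar\Phi=2(1+\bar A)^2+\lambda\eta(1+2\bar w\bar A)=\lambda W\,G(\eta;\bar w,S),
$$
and define
$$
\Delta=\sum w_j-\bar w,\qquad D_1=\sum w_j^2-\bar w^2,\qquad D_2=\sum w_j^2s_j-\bar w^2S .
$$
All three are nonnegative, the last by the Cauchy–Schwarz inequality. Because $w_{\max}-\bar w\le\Delta$,
$$
D_1\le w_{\max}(\bar w+\Delta)-\bar w^2=w_{\max}\Delta+\bar w(w_{\max}-\bar w)\le(1+\bar w)\Delta. \tag{8}
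$$
Now $A=\bar A+\Delta$ and $B=\bar w\bar A+D_1+\eta D_2$. Therefore
$$
\tfrac12(\Phi-\bar\Phi)=\Delta^2+\lambda\eta^2D_2+\big[2\Delta(1+\bar A)+\lambda\eta D_1\big].
$$
If $\eta\ge0$, every term is nonnegative. If $\eta<0$, then by (8) the bracket is at least
$$
\Delta\big[2(1+\bar A)+\lambda\eta(1+\bar w)\big]=\Delta\big[(1-\bar w)(2+\lambda\eta)+\bar w(4+2\eta)\big]\ge0. \qquad\square
$$

**Assumption 3.4.** For each $t\in\mathcal T$, at least one of the following holds.

(a) $Y(\cdot,t)$ is convex on $(0,\infty)$.

(b) The functions $p(\cdot,t)$ and $c_j$ are $C^3$ on $(0,\infty)$, each $c_j'''\le0$, and $\chi<\Gamma(\eta)$ for all $q>0$.

Alternative (a) is the hypothesis of DX. Alternative (b) involves only the data. Its cost condition admits any mixture of costs $d_jy+e_jy^{n_j}$ with $d_j,e_j\ge0$ and $1\le n_j\le2$. Its demand condition holds whenever $\chi\le2$, and in particular when $|p'|$ is log-concave or $p'''\ge0$.

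**Theorem 3.5.** *Under Assumptions 2.1, 2.2 and 3.4, each $R(\cdot,t)$ is strictly concave on $(0,\infty)$, and so is $\bar R$. If (b) is relaxed to $\chi\le\Gamma(\eta)$, these functions are concave.*

*Proof.* Expectation preserves both properties, so fix $t$. We have $R'_\pm=P-XbQ'_\pm$. By Proposition 2.4, $R'$ can only jump downward at an exit level. It suffices to consider an interval that contains no exit level.

*Case (b).* If no follower is active, then $\Phi=2+\eta>0$ and $W=V=0$. Otherwise $W>0$ and $V\le0$, and Lemma 3.3 gives
$$
\Phi-\lambda\chi W-\lambda V\ge\lambda W\,(\Gamma(\eta)-\chi).
$$
Both assertions now follow from (6).

*Case (a).* Here $Q'$ is continuous and nondecreasing. The upper right Dini derivative of $R'=p(Q)-Xb(Q)Q'$ is therefore at most
$$
-2bQ'-Xb'(Q')^2=-b\,(Q')^2\,[\,2(1+A)+\lambda\eta\,].
$$
The bracket is positive if $\eta\ge0$. If $\eta<0$, then (5) bounds it below by $\min\{2+\lambda\eta,\ 4+2\eta-\lambda\eta\}>0$. A continuous function whose upper right Dini derivative is everywhere negative is strictly decreasing, so $R'$ is strictly decreasing. □

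We turn to differentiability. A kink survives averaging only if the same $X$ is an exit level with positive probability. The next assumption prevents this.

**Assumption 3.6.** The set $\mathcal T$ is a real interval and $\xi$ has no atoms. The functions $p$ and $p'$ are $C^1$ in $(q,t)$, and
$$
\partial_tp>0,\qquad q\,\partial_tp'\le(1+\eta)\,\partial_tp .
$$

This holds for atomless additive shocks when $\eta\ge-1$. It also holds for the random linear demand of DX, whose intercept rises with $t$ and whose absolute slope does not.

**Proposition 3.7.** *Let Assumptions 2.1 and 2.2 hold, and let each $R(\cdot,t)$ be concave. Then $\bar R'_\pm(X)=\mathbb E[R'_\pm(X,\xi)]$ for $X>0$. The function $\bar P$ is differentiable at $X$ if*
$$
\operatorname{Prob}\{P(X,\xi)=c_j'(0)\}=0\qquad\text{for all }j. \tag{9}
$$
*Assumption 3.6 implies (9) for every $X>0$.*

*Proof.* *Step 1. Differentiation under the expectation.* Near $X$, the difference quotients of $R(\cdot,t)$ lie between two fixed secant slopes, which are integrable. Dominated convergence gives the formula. Under (9), the two one-sided derivatives of $R(\cdot,\xi)$ at $X$ agree almost surely.

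*Step 2. The price has no atoms.* Suppose $P(X,t_0)=\pi$ at an interior point $t_0$ of $\mathcal T$. Near $t_0$, define $q(t)$ by $p(q(t),t)=\pi$. The active set is constant along this curve, and
$$
\frac{dq}{dt}=\frac{\partial_tp}{b},\qquad \frac{db}{dt}=\frac{\eta\,\partial_tp-q\,\partial_tp'}{q}.
$$
By (4), each active follower satisfies $dv_j/dt=-(w_jv_j/b)\,db/dt$. Since $W\le S<1$ at $t_0$, we obtain there
$$
\frac{d}{dt}H(q(t),t)=\frac{\partial_tp+W(\eta\,\partial_tp-q\,\partial_tp')}{b}\ge\frac{(1-W)\,\partial_tp}{b}>0 .
$$
For $t$ near $t_0$, the equation $P(X,t)=\pi$ is equivalent to $H(q(t),t)=X$. Thus $t_0$ is an isolated solution. The solution set is consequently countable and has probability zero. □

## 4. Existence and Uniqueness of Equilibrium

We first prove the main theorem. We then examine its hypotheses on demand, on the followers' costs and on the shock.

### 4.1. The Main Result

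**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 3.4 hold, with any numbers of leaders and followers and any distribution of $\xi$.*

(i) *An SMS equilibrium exists.*

(ii) *All SMS equilibria have the same aggregate leader supply $X^*$. They therefore have the same price and the same follower supplies in every scenario.*

(iii) *The SMS equilibrium is unique if $X^*=0$ or if $\bar P$ is differentiable at $X^*$. In particular, it is unique under Assumption 3.6.*

*Proof.* By Proposition 2.4 and Theorem 3.5, $\bar R$ is strictly concave and $\bar R(0+)=0$. Apply Lemma 2.3 with $f=\bar P$ and $K=0$. The last assertion follows from Proposition 3.7. □

**Corollary 4.2.** *Let Assumptions 2.1 and 2.2(ii) hold. Let each $c_j$ be $C^3$ on $(0,\infty)$ with $c_j'''\le0$, and let $\xi$ be atomless on an interval. There is exactly one SMS equilibrium in each of the following cases:*

(i) *$p=\alpha(t)-\beta(t)q^\gamma$, where $\gamma>0$ and $\alpha,\beta$ are $C^1$ with $\beta>0$, $d\alpha/dt>0$ and $d\beta/dt\le0$;*

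(ii) *$p=t-\beta\log q$, where $\beta>0$;*

(iii) *$p=tq^{-\gamma}$, where $t>0$ and $0<\gamma<1$.*

*Proof.* In the three cases, $\eta$ is the constant $\gamma-1$, $-1$ and $-1-\gamma$, respectively. Hence $\chi=-\eta<2<\Gamma(\eta)$. Assumptions 2.2(i) and 3.6 follow by substitution. □

These cases go beyond convex reactions. Take one follower with constant marginal cost, in case (i) with $\gamma<1$, in case (ii), or in case (iii). Then $v_1=(p-c_1')/b$ is strictly concave where it is positive. Hence $Y(\cdot,t)$ is strictly *concave* wherever the follower is active.

### 4.2. Sharpness

We first show that a local failure of concavity can destroy either existence or uniqueness.

**Lemma 4.3.** *Let Assumptions 2.1(ii) and 2.2 hold. Suppose that $\bar P$ is $C^2$ near some $X_0>0$, with $\bar P'(X_0)<0$ and $\bar R''(X_0)>0$. Then there are two leaders with convex piecewise linear costs for which no SMS equilibrium exists. There is also a single such leader for which there are two equilibria.*

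*Proof.* Put $U(x,z)=x\bar P(x+z)$. At $(X_0,0)$ we have $U_{xx}=\bar R''>0$ and $U_{xz}=\bar R''-\bar P'>0$. Choose $0<\ell<X_0<h$ and $\varepsilon>0$ so that both inequalities hold on a neighborhood of $[\ell,h]\times[0,\varepsilon]$. The chord slope
$$
\mu(z)=\frac{U(h,z)-U(\ell,z)}{h-\ell}
$$
is then strictly increasing on $[0,\varepsilon]$.

Give leader 2 capacity $\varepsilon$ and unit cost $\bar P(X_0)$. We have $\bar P(\ell)>\bar P(X_0)>\bar P(h)$. After reducing $\varepsilon$ if necessary, its unique best reply is therefore $\varepsilon$ against $\ell$, and $0$ against $h$.

Give leader 1 capacity $h$, marginal cost $\mu(\varepsilon/2)$ on $(\ell,h)$, and marginal cost $-L$ on $(0,\ell)$. The quotients
$$
\frac{U(x,z)-U(\ell,z)}{\ell-x},\qquad 0\le x<\ell,\quad 0\le z\le\varepsilon,
$$
are bounded, because $U$ is bounded and is $C^1$ near $x=\ell$. Take $L$ larger than this bound and larger than $-\mu(0)$. The cost is then convex, and every $x<\ell$ is worse than $\ell$.

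Leader 1's profit is strictly convex on $[\ell,h]$, so its best replies lie in $\{\ell,h\}$. It chooses $\ell$ against $0$, and $h$ against $\varepsilon$. No pair of supplies is thus a pair of mutual best replies.

Finally, remove leader 2 and replace $\mu(\varepsilon/2)$ by $\mu(0)$. Both $\ell$ and $h$ are then optimal. □

Adding the same constant to the price and to every marginal cost changes no profit. The examples obtained from this lemma can therefore be given increasing costs.

Let $p_0$ be a $C^3$ function that satisfies Assumption 2.2(i). We call a market *admissible for $p_0$* if:

- $p(q,t)=p_0(q)+t$, with $\xi$ atomless on an interval;
- Assumptions 2.1 and 2.2 hold;
- each $c_j$ is $C^3$ on $(0,\infty)$ with $c_j'''\le0$.

In such a market, $\eta$ and $\chi$ do not depend on $t$.

**Theorem 4.4.** *For such a function $p_0$, the following are equivalent.*

(i) *$\chi(q)\le\Gamma(\eta(q))$ for all $q>0$.*

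(ii) *Every admissible market has an SMS equilibrium.*

(iii) *No admissible market has two SMS equilibria with different aggregate leader supplies.*

*If $p_0'+qp_0''\le0$ for all $q>0$, they are also equivalent to:*

(iv) *Every admissible market has exactly one SMS equilibrium.*

*Proof.* *Step 1. Condition (i) is sufficient.* By Theorem 3.5, each $R(\cdot,t)$ is concave. We claim that $\bar R$ is strictly concave.

Suppose instead that $\bar R$ is affine on an interval $[X_1,X_2]$. The midpoint concavity gap of $R(\cdot,\xi)$ on this interval is nonnegative and has mean zero. Hence $R(\cdot,t)$ is affine there for almost every $t$, and so for uncountably many $t$. For each such $t$, choose an open interval $I_t\subset Q([X_1,X_2],t)$ that avoids the images of the exit levels. Some rational $q$ belongs to infinitely many $I_t$.

For this $q$ and these $t$, equation (6) gives
$$
\Phi=\lambda\chi W+\lambda V\le\lambda W\,\Gamma(\eta).
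$$
Some follower must be active, since otherwise $\Phi>0=W$. By Lemma 3.3, the pair $(\bar w,S)$ minimizes $G(\eta(q);\cdot,\cdot)$. However, (4) shows that for fixed $q$ the share $S$ is strictly increasing in $t$ wherever it is positive. Infinitely many values of $S$ thus occur in minimizing pairs, contrary to Lemma 3.2. This proves the claim.

Lemma 2.3 now gives (ii) and (iii). If $\eta\ge-1$, Assumption 3.6 holds, and Proposition 3.7 and Lemma 2.3 give (iv).

*Step 2. Condition (i) is necessary.* Suppose $\chi>\Gamma(\eta)$ at $q_0$. By continuity, there are $w,s\in(0,1)$ with $G(\eta;w,s)<\chi$. Take one follower with cost $\rho y^2/2$, and set
$$
\rho=b(q_0)\Big(\frac1w-1\Big),\qquad t_0=(b(q_0)+\rho)sq_0-p_0(q_0),\qquad X_0=(1-s)q_0 .
$$
Then $Q(X_0,t_0)=q_0$, and the follower has parameters $(w,s)$ there. Since $V=0$ and $\Phi=\lambda WG$, equation (6) gives $R''(X_0,t_0)>0$.

By the implicit function theorem, $P$ is jointly $C^2$ near $(X_0,t_0)$, and $P'<0$ there. Let $\xi$ be uniform on a sufficiently short interval around $t_0$. Lemma 4.3 then applies, so (ii), (iii) and (iv) all fail. □

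The restriction on the followers' costs is also exact, even for linear demand.

**Proposition 4.5.** *Let $c$ satisfy Assumption 2.1(ii) and be $C^3$ on $(0,\infty)$, with $c'''(y_0)>0$ for some $y_0>0$. Let $p(q,t)=t-q$, and let the only follower have cost $c$. For a suitable uniform shock, both conclusions of Lemma 4.3 hold.*

*Proof.* Put $w=1/(1+c''(y_0))$, and choose
$$
X_0>\frac{2(1+w)^2}{w^3c'''(y_0)},\qquad t_0=X_0+2y_0+c'(y_0).
$$
The follower supplies $y_0$ at $(X_0,t_0)$. There $\eta=\chi=0$ and
$$
\Phi=2(1+w)^2<X_0w^3c'''(y_0)=\lambda V .
$$
Hence $R''(X_0,t_0)>0$, and we conclude as in Step 2 above. □

### 4.3. The Condition on the Shock

In place of Assumption 3.6, DX assume that $\partial_tp$ is bounded below by a positive constant and that $\partial_tp'\ge0$. For linear demand and for additive shocks, their assumptions imply ours. In general, their assumptions do not force exit levels to move with $t$, which is what Step 1.1 in the proof of their Theorem 3.5 needs. The following market satisfies their hypotheses and has a continuum of equilibria.

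**Example 4.6.** Let $\xi$ be uniform on $[4-\varepsilon,4]$, with $\varepsilon>0$ small. Let $\psi$ be a smooth convex function that equals $q^2$ on $[0,40]$ and has bounded first and second derivatives. Set
$$
p(q,t)=\alpha(t)-q-\beta(t)\psi(q),\qquad \alpha(t)=\frac12\Big(13+t+\frac4t\Big),\qquad \beta(t)=\frac{4-t}{2t(1+t)} .
$$
There are two followers, with unit costs $0$ and $4$, and two leaders, each with unit cost $19/5$.

*The hypotheses of DX hold.* Demand is concave with bounded slope. Since $\alpha\le9$, the number $9$ is an implicit capacity for every firm. We have $d\alpha/dt\ge1/4$ and $d\beta/dt<0$, which gives their condition on the shock. Wherever a follower is active, $\eta\ge0$ and $\chi=-\eta^2$, so (7) gives $qv_j''=\eta a_j+\eta^2s_j\ge0$. Together with Proposition 2.4(ii), this shows that $Y(\cdot,t)$ is convex.

With unit weights, their two Jacobian inequalities read
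$$
\zeta_1+\zeta_2<0,\qquad \zeta_1+\zeta_2+\sqrt{2(\zeta_1^2+\zeta_2^2)}+2\max_i\delta_i<0,
$$
where
$$
\zeta_i=\mathbb E\big[p'Q'+x_ip''(Q')^2+x_ip'Q''\big],\qquad \delta_i=\mathbb E[p'Q']-C_i'' .
$$
At exit levels we take derivatives from one side. Uniformly on the feasible set, $p'=-1+O(\varepsilon)$, and both $p''$ and $Q''$ are $O(\varepsilon)$. With $n$ active followers, $Q'=1/(n+1)+O(\varepsilon)$. Both left-hand sides therefore equal $-2\mathbb E[Q']+O(\varepsilon)$, which is negative.

*The equilibrium is not unique.* Direct substitution gives
$$
p(1+t,t)=4,\qquad b(1+t,t)=4/t .
$$
At $q=1+t$, therefore, $v_1=t$, $v_2=0$ and $H=1$. The second follower exits at $X=1$ in every scenario, and
$$
\bar P(1)=4,\qquad \bar P'_-(1)=-\tfrac13+O(\varepsilon),\qquad \bar P'_+(1)=-\tfrac12+O(\varepsilon).
$$
Let $x_1+x_2=1$ with $x_1\in[0.45,0.55]$. Leader $i$ has left marginal profit $\frac15-\frac{x_i}{3}+O(\varepsilon)>0$ and right marginal profit $\frac15-\frac{x_i}{2}+O(\varepsilon)<0$. Profits are concave by Theorem 3.5 and Lemma 2.3, so every such pair is an SMS equilibrium. □

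The multiplicity found by Ehrenmann (2004) can thus survive a continuous shock. As Theorem 4.1(ii) requires, it affects only the division of $X^*$ among the leaders.

## 5. Computing Equilibria by Sampling

Let $\xi^1,\dots,\xi^k$ be independent copies of $\xi$. The SAA game replaces $\bar P$ and $\bar R$ by their sample averages $P_k$ and $R_k$. Theorem 4.1 allows discrete distributions, so this game has an equilibrium, although not necessarily a unique one.

DX prove exponential convergence to an approximate equilibrium. Xu and Zhang (2013) study exponential convergence for general stochastic Nash games. In our model it is enough to control four scalar averages, so the bound does not deteriorate with $M$.

**Theorem 5.1.** *Let Assumptions 2.1, 2.2 and 3.4 hold, and let $\sup_t|p(q,t)|<\infty$ for each $q>0$. Suppose that $X^*>0$ and that $\bar P$ is differentiable at $X^*$. Let $x^*$ be the SMS equilibrium. For each $\varepsilon\in(0,1)$ there is $\kappa>0$ such that, for every $k$, with probability at least $1-8e^{-\kappa k}$, every SAA equilibrium $x^k$ satisfies*
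$$
\sum_{i=1}^M|x_i^k-x_i^*|\le5\varepsilon X^* .
$$
*The constant $\kappa$ depends on the number, costs and capacities of the leaders only through $X^*$.*

*Proof.* *Step 1. Four averages.* Let $X_1=(1-\delta)X^*$ and $X_2=(1+\delta)X^*$, where $0<\delta\le\varepsilon$. Consider the event that each of
$$
P_k(X_1),\qquad P_k(X_2),\qquad R'_{k,+}(X_1),\qquad R'_{k,-}(X_2)
$$
lies within $\theta$ of its mean. By Proposition 2.4(iii) and concavity, the summands are bounded in absolute value by some $L$. Hoeffding's (1963) inequality bounds the probability of each deviation by $2e^{-k\theta^2/(2L^2)}$. We work on this event and take $\kappa=\theta^2/(2L^2)$. Below we choose first $\delta$ and then $\theta$, using only $\bar P$, $X^*$ and $\varepsilon$.

*Step 2. The aggregate.* Let $m$ and $m_k^\pm$ be the marginal revenues of Lemma 2.3 for $\bar P$ and $P_k$. Since $\bar R$ is strictly concave, for small $\theta$ we have
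$$
m_k^-(\sigma,X_2)<m(\sigma,X^*)<m_k^+(\sigma,X_1)\qquad\text{for all }\sigma\in[0,1]. \tag{10}
$$
The two games have the same costs, so the comparison (3) applies between them.

Suppose $X^k\ge X_2$. Some leader has shares $\sigma_i^k\ge\sigma_i^*$ with $\sigma_i^k>0$, and hence $x_i^k>x_i^*$. Then
$$
m(\sigma_i^*,X^*)\le m_k^-(\sigma_i^k,X^k)\le m_k^-(\sigma_i^*,X_2),
$$
contrary to (10). If $X^k\le X_1$, some leader has $\sigma_i^*\ge\sigma_i^k$ with $\sigma_i^*>0$. The same argument gives $m(\sigma_i^*,X^*)\ge m_k^+(\sigma_i^*,X_1)$, again contrary to (10). Thus $X_1<X^k<X_2$.

*Step 3. The individual supplies.* Put $b^*=-\bar P'(X^*)>0$. By monotonicity, $P_k(X^k)$ and $R'_{k,\pm}(X^k)$ lie between the corresponding averages of Step 1. The means of those averages tend to $\bar P(X^*)$ and $\bar R'(X^*)$ as $\delta\downarrow0$. Since $P'_{k,\pm}=(R'_{k,\pm}-P_k)/X$, small $\delta$ and $\theta$ ensure that
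$$
(1-\varepsilon)b^*\le-P'_{k,\pm}(X^k)\le(1+\varepsilon)b^* .
$$
Suppose $P_k(X^k)\ge\bar P(X^*)$. For any leader with $x_i^*>x_i^k$, comparison (3) gives
$$
\bar P(X^*)-b^*x_i^*\ge P_k(X^k)-(1+\varepsilon)b^*x_i^k,
$$
so $x_i^*-x_i^k\le\varepsilon x_i^k$. Hence $\sum_i(x_i^*-x_i^k)^+\le\varepsilon X^k$. If instead $P_k(X^k)<\bar P(X^*)$, the symmetric argument gives $\sum_i(x_i^k-x_i^*)^+\le\varepsilon X^k$. In either case,
$$
\sum_i|x_i^k-x_i^*|\le|X^k-X^*|+2\varepsilon X^k\le5\varepsilon X^*. \qquad\square
$$

## 6. Conclusion

With convex costs, strictly concave market revenue and concave follower marginal costs, the inequality $\chi<\Gamma(\eta)$ guarantees that an SMS equilibrium exists and that equilibrium prices are unique. An atomless shock satisfying Assumption 3.6 makes the whole equilibrium unique. The threshold does not depend on the number of firms, and it cannot be raised.

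Our necessity results concern classes of markets. A particular market that violates the bound, or whose followers have strictly convex marginal costs, may still have a unique equilibrium because of its leaders' costs or its demand distribution. We have not characterized those markets, nor treated demand with nonconcave revenue.
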